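\documentclass[letterpaper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage{natbib,xspace}
\usepackage{hyperref}

\newcommand{\eqdef}{\coloneqq}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\sqn}[1]{\left\| #1 \right\|^2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\algno}{\textsf{Point-SAGA}\xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{\textbf{A Sharp Higher-Moment Analysis\\ of the Point-SAGA Algorithm}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Point-SAGA minimizes a sum of $n$ smooth and strongly convex functions, with condition number $\kappa$, by calling $s$ of their proximity operators per iteration. It converges linearly in mean square for all stepsizes and all $s$. We find, up to universal constants, how far above $2$ the exponent can be raised before the moments of the error blow up. With the accelerated stepsize and $\kappa\gg ns$, the critical exponent is $2+\Theta(1/n+\sqrt{n/\kappa})$ if $s=1$, and $2+\Theta(1)$ if $2\leq s\leq n/2$. As a consequence, for $s=1$, any fixed $q>2$ and large $n$, no stepsize makes the algorithm accelerated in $L^q$. Relaxing the updates by the factor $1/(2q-3)$ restores acceleration, and this factor is the best possible up to a constant.
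\end{abstract}

\section{Introduction}

Large sums of functions are commonly minimized by randomized algorithms, which access only a few terms at a time. When a term $\phi$ is accessed through its proximity operator (prox), defined by $\mathrm{prox}_\phi(z)\eqdef\argmin_x \big(\phi(x)+\frac12\|x-z\|^2\big)$ \citep{bau17}, the algorithm tends to be much less sensitive to the stepsize than when it uses gradients \citep{tra23}. This stability is usually expressed as a bound on the mean squared error, which says little about the size of rare excursions.

Let $\mathcal X$ be a Euclidean space, $n\geq2$ and $[n]\eqdef\{1,\ldots,n\}$. We study the problem
\begin{equation}
\mathrm{Find}\ x^\star=\argmin_{x\in\mathcal X}\sum_{i=1}^n f_i(x),\label{eqpb}
\end{equation}
in which each $f_i:\mathcal X\to\mathbb R$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, with $0<\mu\leq L$. The condition number is $\kappa\eqdef L/\mu$.

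\algno was introduced by \citet{def16} and extended to minibatches of $s$ proxs by \citet{con24}. They prove that $\E\|x^t-x^\star\|^2$ decays linearly, with no restriction on $s$ or on the stepsize $\gamma$. A suitable $\gamma$ gives the accelerated complexity $n/s+\sqrt{n\kappa/s}$ per digit of accuracy, which is optimal for $s=1$ \citep{woo16,han21}. Their proof reveals the source of this unconditional stability: a cross term between the error on $x^t$ and the errors on the stored gradients has mean zero. But this term can be as large as the Lyapunov function itself, and taking the mean removes it only from the second moment. So we ask: \emph{for which $q$ does $\E\|x^t-x^\star\|^q$ converge?}

We show that, when $s\leq n/2$ and $\gamma$ lies well inside the interval $[s/L,1/(n\mu)]$, whose geometric midpoint is the accelerated stepsize, the worst-case critical exponent $q^\star$ satisfies
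\begin{equation*}
q^\star-2=\Theta\!\left(1-\frac1s+\frac1n+\frac{s}{\gamma L}+n\gamma\mu\right).
\end{equation*}
In particular, no exponent larger than $2$ can be used in the theorem of \citet{con24}. We deduce the complexity of \algno in $L^q$, and we show that a relaxed version is accelerated in any prescribed $L^q$.

Other works on \algno improve its rate by modifying the algorithm \citep{zho20}, allow for arbitrary sampling \citep{con25}, or identify it as a stochastic primal--dual method \citep{mis19}, a class analyzed further by \citet{ala22}. To our knowledge, no analysis of \algno goes beyond the second moment, and no blow-up of its moments has been reported. That products of random matrices generate heavy tails is classical \citep{kes73,arn84}. This was applied to stochastic gradient methods by \citet{gur21} and \citet{hod21}, whose works are the closest to ours in spirit. They study the tails of the stationary law for a given model. In contrast, \algno converges to the exact solution, we give matching bounds over a whole class of nonlinear problems, and the dangerous stepsizes are the intermediate ones.

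We have not optimized the universal constants. Their exact values, and the range $n/2<s<n$, remain open.

\begin{algorithm}[t]
\caption{\algno, with optional relaxation}\label{alg1}
\begin{algorithmic}[1]
\STATE \textbf{input:} $x^0,g_1^0,\ldots,g_n^0\in\mathcal X$; stepsize $\gamma>0$; minibatch size $s\in[n]$; relaxation $\lambda\in(0,1]$
\STATE $g^0\eqdef\frac1n\sum_{i=1}^n g_i^0$
\FOR{$t=0,1,\ldots$}
\STATE draw $\Omega^t$ uniformly among the subsets of $[n]$ of size $s$, independently of the past
\FOR{$i\in\Omega^t$}
\STATE $z_i^t\eqdef x^t+\gamma(g_i^t-g^t)$
\STATE $w_i^t\eqdef\mathrm{prox}_{\gamma f_i}(z_i^t)$
\STATE $g_i^{t+1}\eqdef(1-\lambda)g_i^t+\frac\lambda\gamma(z_i^t-w_i^t)$
\ENDFOR
\STATE $g_i^{t+1}\eqdef g_i^t$ for $i\notin\Omega^t$
\STATE $x^{t+1}\eqdef(1-\lambda)x^t+\frac\lambda s\sum_{i\in\Omega^t}w_i^t$
\STATE $g^{t+1}\eqdef\frac1n\sum_{i=1}^n g_i^{t+1}$, computed by \eqref{eqavg}
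\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{The \algno algorithm and its critical exponent}

With $\lambda=1$, Algorithm~\ref{alg1} is the algorithm of \citet{con24}. With $\lambda<1$, the whole state moves by only a fraction $\lambda$ of the same step, as in the Krasnosel'ski\u{\i}--Mann iteration. Let $p\eqdef s/n$. Summing the updates of the $g_i$ gives
\begin{equation}
g^{t+1}=(1-\lambda p)g^t+\frac p\gamma(x^t-x^{t+1}),\label{eqavg}
\end{equation}
which is their Proposition~1 when $\lambda=1$. We set $\alpha\eqdef\frac{2\gamma\mu L}{L+\mu}\geq\gamma\mu$, $\beta\eqdef\frac{2}{\gamma(L+\mu)}\geq\frac1{\gamma L}$, and
\begin{equation*}
\Psi^t\eqdef(1+\alpha)s\sqn{x^t-x^\star}+(1+\beta)\gamma^2\sum_{i=1}^n\sqn{g_i^t-\nabla f_i(x^\star)},\qquad
\rho\eqdef\max\left\{\frac1{1+\alpha},1-\frac{\beta p}{1+\beta}\right\}.
\end{equation*}
Let $\E_t$ be the expectation conditionally on $\Omega^0,\ldots,\Omega^{t-1}$. For $\lambda=1$, \citet{con24} prove that $\E_t\Psi^{t+1}\leq\rho\Psi^t$; this also follows from \eqref{eqpath} below. By convexity of the squared norm, for every $\lambda\in(0,1]$,
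\begin{equation}
\E_t\Psi^{t+1}\leq\big(1-\lambda(1-\rho)\big)\Psi^t,\qquad\text{where}\quad
\frac1{1-\rho}\leq T\eqdef\frac1{\gamma\mu}+\frac{(1+\gamma L)n}{s}.\label{eqms}
\end{equation}

For a given problem and given deterministic initial estimates, we define the \emph{critical exponent} and the moment growth rate as
\begin{equation*}
q_c\eqdef\sup\Big\{q\geq2\ :\ \E\sup_{t\geq0}\|x^t-x^\star\|^q<\infty\Big\},\qquad
\Lambda(q)\eqdef\limsup_{t\to\infty}\frac1t\log\E\|x^t-x^\star\|^q.
\end{equation*}
The set defining $q_c$ contains $2$, by \eqref{eqms}. The exponent $q_c$ measures the tail of the largest excursion of the algorithm. It also separates linear convergence from exponential blow-up:

\begin{proposition}\label{prop1}
If $2\leq q<q_c$, then $\Lambda(q)\leq-\big(1-\frac{q-2}{q_c-2}\big)\frac\lambda T<0$. If $q>q_c$, then $\Lambda(q)>0$.
\end{proposition}
\begin{proof}
Suppose that $\Lambda(q')\leq0$ for some $q'>2$. Since $\Lambda(2)\leq-\lambda/T$, H\"older's inequality gives $\Lambda(q)\leq-\frac{q'-q}{q'-2}\frac\lambda T$ for $2\leq q<q'$. This applies to every $q'\in(2,q_c)$, which proves the first claim. It also shows that $\sum_t\E\|x^t-x^\star\|^q<\infty$ for $2\leq q<q'$. Hence $\Lambda(q')\leq0$ implies $q'\leq q_c$, which is the second claim.
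\end{proof}

Given $n,s,\mu,L,\gamma,\lambda$, we denote by $q^\star$ the infimum of $q_c$ over all spaces $\mathcal X$, problems \eqref{eqpb} and initial estimates.

\section{Moment Convergence Results}

The results depend on two numbers, which represent the damping provided by the algorithm and by the functions, respectively:
\begin{equation*}
\theta\eqdef1-\frac1s+\frac1n\in(0,1],\qquad\delta\eqdef\frac s{\gamma L}+n\gamma\mu.
\end{equation*}

\begin{theorem}\label{th1}
There are universal constants $c,C>0$ such that the following holds for \algno with $\lambda=1$.
\begin{enumerate}
\item[(i)] For every $\gamma>0$ and $s\in[n]$,
\begin{equation*}
q^\star\geq2+c\min\{\theta+\delta,1\}.
\end{equation*}
Also, $q^\star\geq q$ for every $q\geq2$ such that $8q^23^q(q-2)\leq\max\big\{\frac s{\gamma L},\,n\min\{\gamma\mu,1\}\big\}$.
\item[(ii)] If $s\leq n/2$ and $\delta\leq c$, then
\begin{equation*}
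q^\star\leq2+C(\theta+\delta).
\end{equation*}
More precisely, $q_c$ satisfies this bound for
\begin{equation}
\mathcal X=\mathbb R,\qquad f_1(x)=\tfrac L2x^2,\qquad f_i(x)=\tfrac\mu2x^2\ \ (i\geq2),\qquad x^0\neq0,\qquad g_i^0=f_i'(x^0).\label{eqex}
\end{equation}
\end{enumerate}
\end{theorem}

The number $\delta$ also governs the complexity in mean square, because
\begin{equation}
T=\frac{n+\kappa\delta}{s}.\label{eqT}
\end{equation}
The stepsize $\gamma=\sqrt{s/(L\mu n)}$ recommended by \citet{con24} minimizes $\delta$, giving $\delta=2\sqrt{ns/\kappa}$. So, on ill-conditioned problems, the fastest stepsize is also the one with the heaviest tails, up to constants. With this stepsize and $\kappa\geq4ns/c^2$,
\begin{equation*}
q^\star=2+\Theta\!\left(\frac1n+\sqrt{\frac n\kappa}\right)\quad\text{if }s=1,\qquad\qquad q^\star=2+\Theta(1)\quad\text{if }2\leq s\leq\frac n2.
\end{equation*}
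A second prox per iteration is enough to keep $q^\star$ away from $2$, but $q^\star$ stays bounded even if half of the functions are activated at each iteration.

Let $T_q$ be the infimum of the numbers $T'>0$ such that $\Lambda(q)\leq-1/T'$ for all problems and initial estimates, with $T_q=\infty$ if there is none. It is the asymptotic number of iterations needed, in the worst case, to divide the $q$-th moment by $e$.

\begin{corollary}\label{cor1}
Let $\lambda=1$, $s\leq n/2$ and $2\leq q\leq\bar q$. With constants depending only on $\bar q$,
\begin{equation*}
\inf_{\gamma>0}T_q=
\begin{cases}
\Theta\!\left(\dfrac ns+\sqrt{\dfrac{n\kappa}s}\right)&\text{if }q-2\leq c\,\theta/2,\\[3mm]
\Theta\!\left(\dfrac ns+\sqrt{\dfrac{n\kappa}s}+\dfrac{(q-2)\kappa}s\right)&\text{if }q-2\geq2C\theta.
\end{cases}
\end{equation*}
\end{corollary}

For $s=1$ we have $\theta=1/n$. Hence, for any fixed $q>2$ and large $n$, the best complexity of the original \algno in $L^q$ is $\Theta(n+\kappa)$: acceleration is lost. It can be recovered at no additional cost per iteration.

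\begin{theorem}\label{th2}
Let $q\geq2$ and $0<\lambda\leq\frac1{2q-3}$. For every $\gamma>0$, $s\in[n]$ and $t\geq0$,
\begin{equation}
\E\big[(\Psi^t)^{q/2}\big]\leq\left(1-\frac{q\lambda}2(1-\rho)\right)^t(\Psi^0)^{q/2}.\label{eqrel}
\end{equation}
Conversely, if $s\leq n/2$ and $\delta\leq c$, then $q^\star\leq C/\lambda$ for every $\lambda\in(0,1]$.
\end{theorem}

The case $q=2$, $\lambda=1$ of \eqref{eqrel} is the theorem of \citet{con24}. For any $q\geq2$, the choice $\lambda=1/(2q-3)$ gives $T_q\leq4T$, which is the accelerated complexity when $\gamma=\sqrt{s/(L\mu n)}$.

The cause of the blow-up is visible in the limit $\mu=0$, $L=\infty$ of \eqref{eqex}, with $s=\lambda=1$. Between two calls to $f_1$, the stale gradient $g_1$ drives $x^t$ at constant speed. The next call, after a geometric time $G$ of mean $n$, resets $x^t$ to $0$ and multiplies $g_1$ by $1-G/n$. The second moment of this multiplier is $1-1/n$, barely below $1$, and its third absolute moment exceeds $1$ if $n\geq3$. Accordingly, we show in Section~\ref{secone} that $q_c\leq3$ in \eqref{eqex} whenever $s=\lambda=1$, $n\geq3$ and $\delta\leq10^{-4}$. The objective gap then tends to zero almost surely and in mean, while its variance is unbounded.

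\section{Proof of Theorem~\ref{th1}(i)}\label{secup}

We replace $f_i$ by $f_i(x^\star+\cdot)-f_i(x^\star)-\langle\nabla f_i(x^\star),\cdot\rangle$ and $g_i^t$ by $g_i^t-\nabla f_i(x^\star)$. Since $\sum_i\nabla f_i(x^\star)=0$, this only translates the iterates. So we assume that $x^\star=0$, $f_i(0)=0$ and $\nabla f_i(0)=0$.

We fix $t$, omit it, and mark the next iterate by a superscript $+$. A bar denotes an average over $i\in[n]$. For every $i\in[n]$, sampled or not, let
\begin{equation*}
v_i\eqdef\gamma g_i,\qquad\hat x\eqdef x-\bar v,\qquad z_i\eqdef\hat x+v_i,\qquad w_i\eqdef\mathrm{prox}_{\gamma f_i}(z_i),\qquad u_i\eqdef z_i-w_i=\gamma\nabla f_i(w_i).
\end{equation*}
We also set $V\eqdef\sum_{i=1}^n\|v_i\|^2\geq n\|\bar v\|^2$ and $N\eqdef s\|x\|^2+V\leq\Psi$. Smoothness and strong convexity imply \citep[Lemma~3.11]{bub15}
\begin{equation}
2\langle w_i,u_i\rangle\geq\alpha\|w_i\|^2+\beta\|u_i\|^2,\quad\text{that is,}\quad(1+\alpha)\|w_i\|^2+(1+\beta)\|u_i\|^2\leq\|z_i\|^2.\label{eqco}
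\end{equation}
We will use three elementary facts. First,
\begin{equation}
\|\hat x\|^2+2\langle\hat x,\bar v\rangle=\|x\|^2-\|\bar v\|^2.\label{eqhat}
\end{equation}
Second, for every subset $\Omega$ of size $s$,
\begin{equation}
\sum_{i\in\Omega}\|z_i\|^2\leq2s\|x\|^2+2\sum_{i=1}^n\|v_i-\bar v\|^2=2N-2n\|\bar v\|^2.\label{eqz}
\end{equation}
Third, for all real numbers $a_1,\ldots,a_n,b$,
\begin{equation}
\E_t\Big(\sum_{i\in\Omega}(a_i-\bar a)\Big)^2=\frac{s(n-s)}{n(n-1)}\sum_{i=1}^n(a_i-\bar a)^2\leq p\sum_{i=1}^n(a_i-b)^2.\label{eqvar}
\end{equation}
The next lemma turns a comparison between noise and dissipation into a moment bound.

\begin{lemma}\label{lem1}
Let $\Phi,\vartheta>0$, and let $\Phi^+,\xi,\eta$ be bounded random variables such that
\begin{equation*}
0\leq\Phi^+\leq\Phi+\xi-\eta,\qquad\E\xi=0,\qquad0\leq\eta\leq\Phi,\qquad\vartheta\,\E\xi^2\leq\Phi\,\E\eta.
\end{equation*}
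Then $\E[(\Phi^+)^{q/2}]\leq\Phi^{q/2}$ in each of the following cases:
(a) $2\leq q\leq4$ and $\vartheta\geq2(q-2)$;
(b) $q>4$, $\xi\leq2\Phi$ and $\vartheta\geq q^23^q$.
\end{lemma}
\begin{proof}
We may take $\Phi=1$. Let $r\eqdef q/2$ and $y\eqdef\xi-\epsilon\eta$ with $\epsilon\in(0,1]$. Then $0\leq\Phi^+\leq1+y$ and $y^2\leq2\xi^2+2\epsilon^2\eta$.

In case (a), $(1+y)^{r-1}\leq1+(r-1)y$ by concavity, so $(1+y)^r\leq1+ry+(r-1)y^2$. With $\epsilon=1/2$, we get $\E(1+y)^r\leq1-\frac12\E\eta+(q-2)\E\xi^2\leq1$.

In case (b), $y\in[-1,2]$, so Taylor's formula gives $(1+y)^r\leq1+ry+by^2$ with $b\eqdef r^23^r/2$. With $\epsilon=r/(4b)$, we get $\E(1+y)^r\leq1-\frac{r^2}{8b}\E\eta+2b\,\E\xi^2\leq1$, since $16b^2/r^2=q^23^q$.
\end{proof}

We apply this lemma, conditionally on the past, to two Lyapunov functions. Both are at least $N/2$, so they vanish only at the fixed point, where there is nothing to prove. Each application bounds $\sup_t\E\|x^t\|^q$, and so gives $q^\star\geq q$ by Proposition~\ref{prop1}.

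\paragraph{Damping by the functions.}
Using $s\|x^+\|^2\leq\sum_{i\in\Omega}\|w_i\|^2$, \eqref{eqco} and \eqref{eqhat}, we have
\begin{equation}
\Psi^+\leq\sum_{i\in\Omega}\|z_i\|^2+(1+\beta)\sum_{i\notin\Omega}\|v_i\|^2=\Psi+\xi-\eta,\label{eqpath}
\end{equation}
where
\begin{equation*}
\xi\eqdef2\sum_{i\in\Omega}\langle\hat x,v_i-\bar v\rangle,\qquad\eta\eqdef\alpha s\|x\|^2+s\|\bar v\|^2+\beta\sum_{i\in\Omega}\|v_i\|^2.
\end{equation*}
Clearly, $\E_t\xi=0$ and $0\leq\eta\leq\Psi$. By \eqref{eqz}, we have $\xi\leq\sum_{i\in\Omega}\|z_i\|^2+s\|\bar v\|^2\leq2\Psi$, as well as
\begin{equation}
\Psi^+\leq3\Psi.\label{eqsure}
\end{equation}
By \eqref{eqvar}, $\E_t\xi^2\leq4p\|\hat x\|^2V$. We bound this product in two ways. On the one hand, $s\|\hat x\|^2\leq2\Psi$ and $\beta pV\leq\E_t\eta$. On the other hand, $V\leq\Psi$ and, by the Cauchy--Schwarz inequality, $s\|\hat x\|^2\leq(1+1/\alpha)\E_t\eta$. Therefore,
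\begin{equation*}
\E_t\xi^2\leq\min\left\{\frac8{s\beta},\frac{4(1+\alpha)}{n\alpha}\right\}\Psi\,\E_t\eta.
\end{equation*}
Lemma~\ref{lem1} thus applies with $\vartheta=\frac18\max\big\{\frac s{\gamma L},n\min\{\gamma\mu,1\}\big\}$. This proves the second claim of (i). Since $\vartheta\geq\frac1{16}\min\{\delta,1\}$, it also gives
\begin{equation}
q^\star\geq2+\tfrac1{32}\min\{\delta,1\}.\label{eqlow1}
\end{equation}

\paragraph{Damping by the algorithm.}
We now prove a bound that does not depend on $\gamma,\mu,L$. Let
\begin{equation*}
d_i\eqdef w_i-\hat x=v_i-u_i,\qquad W\eqdef\sum_{i\in\Omega}\|w_i-x^+\|^2,\qquad
a_i\eqdef2\langle d_i,w_i-v_i\rangle=2\langle\hat x,v_i\rangle-2\langle w_i,u_i\rangle.
\end{equation*}
We have $s\|x^+\|^2=\sum_{i\in\Omega}\|w_i\|^2-W$ and $\|w_i\|^2+\|u_i\|^2=\|\hat x\|^2+\|v_i\|^2+a_i$. Moreover, $\bar a\leq2\langle\hat x,\bar v\rangle$ by \eqref{eqco}. With \eqref{eqhat}, this yields
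\begin{equation}
N^+\leq N+\xi'-W-s\|\bar v\|^2,\qquad\text{where}\quad\xi'\eqdef\sum_{i\in\Omega}(a_i-\bar a).\label{eqN}
\end{equation}
The noise $\xi'$ is driven by the $d_i$. The dissipation $W$ does not control their mean, and it is zero if $s=1$. To obtain more, we view the prox step as a dual coordinate step, as in \citet{sha13}, for a regularized problem centered at $y\eqdef x+\bar v/p$. Let $\phi_i$ be the convex conjugate of $\gamma f_i$, which is finite and nonnegative, and let
\begin{equation*}
M\eqdef s\|x\|^2-s\|y\|^2+2\sum_{i=1}^n\phi_i(v_i).
\end{equation*}
Since $w_i\in\partial\phi_i(u_i)$, we have $\phi_i(u_i)\leq\phi_i(v_i)-\langle w_i,d_i\rangle$. Hence,
\begin{equation*}
\|w_i\|^2+2\phi_i(u_i)\leq\|\hat x\|^2+2\phi_i(v_i)-\|d_i\|^2.
\end{equation*}
By \eqref{eqavg}, $y^+=y-\bar v$, whatever $\Omega$ is. Summing over $i\in\Omega$, we obtain
\begin{align}
M^+-M&\leq s\big(\|x-\bar v\|^2-\|x\|^2\big)-s\big(\|y-\bar v\|^2-\|y\|^2\big)-\sum_{i\in\Omega}\|d_i\|^2\notag\\
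&=2n\|\bar v\|^2-\sum_{i\in\Omega}\|d_i\|^2.\label{eqM}
\end{align}
Our second Lyapunov function is $\Phi\eqdef N+\frac p4M$. It satisfies $\Phi\geq N/2$, because $pM\geq-2s\langle x,\bar v\rangle-n\|\bar v\|^2\geq-2N$. From \eqref{eqN} and \eqref{eqM},
\begin{equation*}
\Phi^+\leq\Phi+\xi'-7\eta'\leq\Phi+\xi'-\eta',\qquad\text{where}\quad\eta'\eqdef\frac17\Big(W+\frac p4\sum_{i\in\Omega}\|d_i\|^2\Big).
\end{equation*}
By \eqref{eqco} and \eqref{eqz}, $W\leq\sum_{i\in\Omega}\|w_i\|^2\leq2N$ and $\sum_{i\in\Omega}\|d_i\|^2\leq2V+2\sum_{i\in\Omega}\|u_i\|^2\leq6N$. So $\eta'\leq N/2\leq\Phi$.

Let $D\eqdef\sum_{i=1}^n\|d_i-\bar d\|^2$. The sample variance is unbiased under sampling without replacement, which means that $\E_tW=\frac{s-1}{n-1}D$. Therefore,
\begin{equation}
7\,\E_t\eta'=\frac{s-1}{n-1}D+\frac{p^2}4\big(D+n\|\bar d\|^2\big)\geq\frac{p\theta}4\big(D+\|\bar d\|^2\big).\label{eqdiss}
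\end{equation}
To bound the noise, we use $w_i-\bar w=d_i-\bar d$ and $w_i-v_i+\bar d=\bar w-u_i$ to write
\begin{equation*}
a_i-2\langle\bar d,\bar w\rangle=2\langle d_i-\bar d,\bar w-u_i\rangle-2\langle\bar d,v_i\rangle.
\end{equation*}
By \eqref{eqco} and \eqref{eqz}, all the $w_i$ and $u_i$ have norm at most $\sqrt{2N}$. Thus, by \eqref{eqvar},
\begin{equation}
\E_t(\xi')^2\leq p\Big(2\sqrt{8ND}+2\sqrt N\,\|\bar d\|\Big)^2\leq36pN\big(D+\|\bar d\|^2\big).\label{eqnoise}
\end{equation}
By \eqref{eqdiss}, \eqref{eqnoise} and $N\leq2\Phi$, Lemma~\ref{lem1}(a) applies with $\vartheta=\theta/2016$. Hence $q^\star\geq2+\theta/4032$. Together with \eqref{eqlow1}, this proves the first claim of (i) for any $c\leq10^{-4}$.\hfill$\square$

\section{Proof of Theorem~\ref{th1}(ii)}

We consider the problem \eqref{eqex} and set
\begin{equation*}
\sigma\eqdef\frac{\gamma\mu}{1+\gamma\mu},\qquad\tau\eqdef\frac1{1+\gamma L},\qquad\text{so that}\quad n\sigma+s\tau\leq\delta.
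\end{equation*}
We assume throughout that $\delta\leq10^{-3}$. By linearity, we may take $x^0=\tau$. We follow the three numbers $x$, $v\eqdef\gamma g_1$ and $m\eqdef\frac\gamma{n-1}\sum_{i\geq2}g_i$. The average of $z_2,\ldots,z_n$ and the value of $z_1$ are, respectively,
\begin{equation*}
y\eqdef x-\frac{v-m}n,\qquad z\eqdef y+v-m.
\end{equation*}
Let $\chi$ be the indicator of the event $1\in\Omega$. Given $\chi$, each other index is sampled with probability $\frac{s-\chi}{n-1}$. So, for $\lambda=1$, the expectation of the next triple, given the past and $\chi$, is
\begin{equation}
x^+=\frac\chi s\tau z+\Big(1-\frac\chi s\Big)(1-\sigma)y,\qquad
v^+=v+\chi(y-m-\tau z),\qquad
m^+=m+\frac{s-\chi}{n-1}(\sigma y-m).\label{eqred}
\end{equation}
This map is linear in $(x,v,m)$ and affine in $\chi$.

\subsection{One prox per iteration}\label{secone}

Let $s=\lambda=1$. In this subsection, $(x,v,m)$ denotes the conditional expectation of the triple given the whole sequence $(\chi^t)_{t\geq0}$. It follows \eqref{eqred} exactly. Let $G$ be geometric on $\{1,2,\ldots\}$ with mean $n$, and let $\mathcal E\eqdef G/n$. We write $\|\cdot\|_q$ for the $L^q$ norm.

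\begin{lemma}\label{lem2}
If $2\leq q\leq4$ and $\|1-\mathcal E\|_q>1+200\,\delta$, then $q_c\leq q$.
\end{lemma}
\begin{proof}
Just after the $k$-th call to $f_1$, the triple has the form $(\tau P_k,(1-\tau)P_k,Q_k)$, where $P_k$ is the value of $z$ in that call. The initial triple has this form too, with $P_0=1$ and $Q_0=\gamma\mu\tau\leq\sigma$.

The next call to $f_1$ takes place at the $G$-th following iteration, with $G$ independent of $(P_k,Q_k)$. We index these iterations by $j=0,\ldots,G-1$. During them, $v=(1-\tau)P_k$ is constant, $m_0=Q_k$, $y_0=\tau P_k-(v-m_0)/n$, and for $j\geq1$,
\begin{equation*}
m_j=\frac{n-2}{n-1}m_{j-1}+\frac\sigma{n-1}y_{j-1},\qquad y_j=(1-\sigma)y_{j-1}-\frac{v-m_j}n.
\end{equation*}
Let $Y_j\eqdef\max_{l\leq j}|y_l|$. For $j\geq1$, we have $|m_j|\leq\big(\frac{n-2}{n-1}\big)^j|Q_k|+\sigma Y_{j-1}$, and so $|y_j|\leq Y_{j-1}+(|P_k|+|Q_k|)/n$. Hence, with $Y\eqdef Y_{G-1}$ and the convention $0^0=1$,
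\begin{equation}
Y\leq(1+\mathcal E)\big(|P_k|+|Q_k|\big),\qquad|Q_{k+1}|=|m_{G-1}|\leq\Big(\frac{n-2}{n-1}\Big)^{G-1}|Q_k|+\sigma Y.\label{eqQ}
\end{equation}
Summing the increments of $y_j$ gives
\begin{equation*}
P_{k+1}=y_{G-1}+v-m_{G-1}=P_k-\mathcal E(1-\tau)P_k+\frac1n\sum_{j=0}^{G-1}m_j-m_{G-1}-\sigma\sum_{j=0}^{G-2}y_j,
\end{equation*}
so that
\begin{equation}
\big|P_{k+1}-(1-\mathcal E)P_k\big|\leq(1+\mathcal E)\big(\tau|P_k|+|Q_k|+2n\sigma Y\big).\label{eqP}
\end{equation}

For every integer $l\geq1$, $\E G^l\leq\E[G(G+1)\cdots(G+l-1)]=l!\,n^l$. Thus $\|1+\mathcal E\|_q\leq3.3$ and $\|(1+\mathcal E)^2\|_q\leq23$. The variable $\big(\frac{n-2}{n-1}\big)^{G-1}$ lies in $[0,1]$ and has mean $1/2$, so its $L^q$ norm is at most $2^{-1/4}<0.85$. Let $a_k\eqdef\|P_k\|_q$ and $b_k\eqdef\|Q_k\|_q$. By independence and Minkowski's inequality, \eqref{eqQ} and \eqref{eqP} yield
\begin{align*}
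a_{k+1}&\geq\|1-\mathcal E\|_q\,a_k-3.3(\tau a_k+b_k)-46n\sigma(a_k+b_k),\\
b_{k+1}&\leq0.85\,b_k+3.3\sigma(a_k+b_k).
\end{align*}
Suppose that $b_k\leq50\sigma a_k$, as is the case for $k=0$. Then $b_k\leq a_k$, and
\begin{equation*}
a_{k+1}\geq\big(\|1-\mathcal E\|_q-200\,\delta\big)a_k\geq a_k,\qquad b_{k+1}\leq49.1\,\sigma a_k\leq50\sigma a_{k+1}.
\end{equation*}
By induction, $a_k$ grows geometrically. Since $\tau P_k$ is the conditional expectation of the iterate that follows the $k$-th call to $f_1$, Jensen's inequality gives $\E\sup_t|x^t|^q\geq(\tau a_k)^q\to\infty$.
\end{proof}

We have $\|1-\mathcal E\|_1=2(1-\frac1n)^n$ and $\|1-\mathcal E\|_2^2=1-\frac1n$. Since $(1-\frac1n)^{n-1/2}\leq1/e$, H\"older's inequality gives, for $2\leq q\leq4$,
\begin{equation*}
\|1-\mathcal E\|_q\geq\|1-\mathcal E\|_2\left(\frac{\|1-\mathcal E\|_2}{\|1-\mathcal E\|_1}\right)^{\frac{q-2}q}\geq e^{-1/n}\Big(\frac e2\Big)^{\frac{q-2}4}\geq1-\frac1n+\frac{q-2}{14}.
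\end{equation*}
So Lemma~\ref{lem2} applies to $q=2+3000(\frac1n+\delta)$ if this number is at most $4$. Otherwise we apply it to $q=4$, using $\E(1-\mathcal E)^4=9(1-\frac1n)^2+\frac1{n^2}(1-\frac1n)>1.2^4$. In both cases $q_c\leq2+3000(\theta+\delta)$, which is (ii) for $s=1$.

If $n\geq3$, then $\E(\mathcal E-1)^3=(1-\frac1n)(2-\frac1n)\geq\frac{10}9>1.02^3$. So Lemma~\ref{lem2} also gives $q_c\leq3$ when $\delta\leq10^{-4}$.

\subsection{Any minibatch size and relaxation}\label{secany}

Let $s\leq n/2$ and $\lambda\in(0,1]$. We prove that $q_c\leq C/\lambda$ when $\delta$ is small enough. For $s\geq2$ and $\lambda=1$, this implies (ii), after doubling $C$, because $\theta\geq1/2$.

When $s$ is large, a long wait for $f_1$ is too unlikely to give a bound independent of $s$. We use parametric resonance instead. The pair $(x,v)$ oscillates, and a slight modulation of the frequency of the calls to $f_1$ amplifies the oscillation. We estimate the cost of this modulation by a change of measure, as is usual in large deviations.

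Given deterministic numbers $h_t\in[-\sqrt s,\sqrt s]$, let $\mathbb Q$ be the law under which the $\Omega^t$ are independent, contain $1$ with probability
\begin{equation*}
p_t\eqdef p\,(1+h_t/\sqrt s)\in[0,2p]\subset[0,1],
\end{equation*}
and are uniform given $\chi^t$. The density $\mathcal D_t$ of $\mathbb Q$ with respect to the true law, over the first $t$ iterations, satisfies
\begin{equation}
\E\mathcal D_t^2=\prod_{j<t}\left(1+\frac{(p_j-p)^2}{p(1-p)}\right)\leq\exp\Big(\frac2n\sum_{j<t}h_j^2\Big).\label{eqdens}
\end{equation}
Let $(x_t,v_t,m_t)$ be the expectation of the triple under $\mathbb Q$. It follows \eqref{eqred} with $p_t$ in place of $\chi$, relaxed by $\lambda$. We set
\begin{equation*}
\omega\eqdef\frac{\sqrt s}n,\qquad Z_t=(X_t,v_t)\eqdef(\sqrt s\,x_t,v_t)\in\mathbb R^2,\qquad R_t\eqdef\max_{j\leq t}\|Z_j\|.
\end{equation*}
We have $\sqrt s\,y_t=X_t-\omega(v_t-m_t)$, and $m_{t+1}$ is a convex combination of $m_t$ and $\sigma y_t$. By induction, $\sqrt s\,|m_t|\leq4\sigma R_t$ and $\sqrt s\,|y_t|\leq4R_t$, so that $|z_t|\leq7R_t$. Collecting the terms that contain $\sigma$, $\tau$ or $m_t$ into a vector $e_t$, we obtain
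\begin{equation}
Z_{t+1}=(I+\lambda B_t)Z_t+\lambda e_t,\qquad\|e_t\|\leq2p_t\tau|z_t|+\sigma\sqrt s\,|y_t|+2|m_t|\leq\frac{28\,\delta}nR_t,\label{eqpert}
\end{equation}
where
\begin{equation}
B_t\eqdef\begin{pmatrix}-p_t/s&-\omega(1-p_t/s)\\ p_t/\sqrt s&-p_t/n\end{pmatrix}
=\omega\begin{pmatrix}0&-1\\1&0\end{pmatrix}+\frac{h_t}n\begin{pmatrix}0&0\\1&0\end{pmatrix}+\frac1nF_t,\qquad\|F_t\|\leq3.\label{eqB}
\end{equation}

\begin{lemma}\label{lem3}
Let $K\eqdef2600$. For every $Z\in\mathbb R^2$, there are $\ell\leq Kn/\lambda$ and $h_0,\ldots,h_{\ell-1}$, with $|h_t|\leq\min\{K,\sqrt s\}$, such that
$\|(I+\lambda B_{\ell-1})\cdots(I+\lambda B_0)Z\|\geq3\|Z\|$.
\end{lemma}
\begin{proof}
In this proof, $Z_t=(X_t,v_t)$ denotes the trajectory $Z_{t+1}=(I+\lambda B_t)Z_t$ from $Z_0=Z$, and we take $\|Z\|=1$.

\emph{Case $\sqrt s\geq K$.} We choose $\ell=\lceil n/\lambda\rceil$ and $h_t=256\,\mathrm{sign}(X_tv_t)$. We identify $\mathbb R^2$ with $\mathbb C$ and write $Z_t=|Z_t|e^{\mathrm i\varphi_t}$ and $B_tZ_t=\zeta_tZ_t$. By \eqref{eqB},
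\begin{equation*}
|\zeta_t-\mathrm i\omega|\leq\frac{259}n\leq\frac\omega{10},\qquad\mathrm{Re}\,\zeta_t\geq\frac{128|\sin2\varphi_t|-3}n.
\end{equation*}
Since $\omega\leq1/(2K)$, the angle increments $\varphi_{t+1}-\varphi_t=\arg(1+\lambda\zeta_t)$ lie in $[\lambda\omega/2,2\lambda\omega]$. The total angle $A\eqdef\varphi_\ell-\varphi_0$ thus satisfies $A\geq\lambda\omega\ell/2\geq K/2$. Comparing a Riemann sum with the integral of the $2$-Lipschitz function $|\sin2\varphi|$, we get
\begin{equation*}
2\lambda\omega\sum_{t<\ell}|\sin2\varphi_t|\geq\sum_{t<\ell}|\sin2\varphi_t|\,(\varphi_{t+1}-\varphi_t)\geq\frac{2A}\pi-1-2\omega A\geq\frac A2.
\end{equation*}
So $\sum_{t<\ell}|\sin2\varphi_t|\geq\ell/8$. Since $\log(1+a-b)\geq a/2-2b$ for $a,b\in[0,1/2]$,
\begin{equation*}
\log|Z_\ell|\geq\sum_{t<\ell}\log(1+\lambda\,\mathrm{Re}\,\zeta_t)\geq\frac\lambda n\sum_{t<\ell}\big(64|\sin2\varphi_t|-6\big)\geq2>\log3.
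\end{equation*}

\emph{Case $\sqrt s<K$.} We first take $h_t=0$, for which
\begin{equation*}
X_{t+1}=\Big(1-\frac\lambda n\Big)X_t-\lambda\omega\Big(1-\frac1n\Big)v_t,\qquad v_{t+1}=v_t+\lambda\omega(X_t-\omega v_t).
\end{equation*}
Let $\epsilon\eqdef1/(100\sqrt s)$ and $\ell_1\eqdef\lfloor n/\lambda\rfloor\geq n/(2\lambda)$. Suppose that $|v_t|\leq\epsilon$ for all $t\leq\ell_1$. Up to a change of sign, $X_0\geq0.99$. Since $(1-\lambda/n)^{n/\lambda}\geq1/4$, we have $X_t\geq0.99/4-0.01$, and so $X_t-\omega v_t\geq0.22$, for all $t\leq\ell_1$. Then $v_{\ell_1}-v_0\geq0.11\sqrt s>2\epsilon$, a contradiction.

So there is a first time $t\leq\ell_1$ at which $|v_t|>\epsilon$, and at that time $|X_t|\leq1+\sqrt s\,\epsilon\leq2$. From then on we take $h_t=-\sqrt s$, that is, $p_t=0$. Then $v$ stays constant and $X$ changes by $-\lambda\omega v$ at each step. After $\lceil500n/\lambda\rceil$ such steps, $|X|\geq5-2=3$.
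\end{proof}

We now build $(h_t)$ block by block. At the starting time $t_j$ of block $j$, with $t_0=0$, we apply Lemma~\ref{lem3} to the deterministic vector $Z_{t_j}$. By \eqref{eqB} and $\omega^2\leq1/n$, we have $\|I+\lambda B_t\|\leq1+\lambda(K+4)/n$. So every product of consecutive factors within a block has norm at most $\Gamma\eqdef e^{K(K+4)}$. We assume that $\delta\leq1/(56K\Gamma^2)$. By \eqref{eqpert}, throughout block $j$, the vector $Z_t$ differs from the trajectory of Lemma~\ref{lem3} by at most
\begin{equation*}
28K\Gamma\delta\,R_{t_{j+1}}\leq\frac{R_{t_{j+1}}}{2\Gamma}.
\end{equation*}
Suppose that $R_{t_j}\leq\Gamma\|Z_{t_j}\|$, as is the case for $j=0$. Then $R_{t_{j+1}}\leq\Gamma\|Z_{t_j}\|+R_{t_{j+1}}/2$, so $R_{t_{j+1}}\leq2\Gamma\|Z_{t_j}\|$. It follows that $\|Z_{t_{j+1}}\|\geq3\|Z_{t_j}\|-\|Z_{t_j}\|=2\|Z_{t_j}\|$, and hence that $R_{t_{j+1}}\leq\Gamma\|Z_{t_{j+1}}\|$. By induction, $\|Z_{t_j}\|\geq2^j\|Z_0\|$.

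Let $U^t\eqdef(\sqrt s\,x^t,\gamma g_1^t)$ be the random vector whose mean under $\mathbb Q$ is $Z_t$. For $q\geq2$, the inequalities of Jensen and Cauchy--Schwarz, with \eqref{eqdens}, give
\begin{equation*}
\big(2^j\|Z_0\|\big)^q\leq\Big(\E\big[\mathcal D_{t_j}\|U^{t_j}\|^{q/2}\big]\Big)^2\leq e^{2K^3j/\lambda}\,\E\|U^{t_j}\|^q.
\end{equation*}
For $q=3K^3/\lambda$, letting $j\to\infty$ shows that $\E\sup_t\|U^t\|^q=\infty$.

It remains to pass from $U^t$ to $x^t$. By \eqref{eqavg}, $\sup_t|\gamma g^t|\leq|\gamma g^0|+\frac2\lambda\sup_t|x^t|$. Whenever $g_1$ is updated, $\gamma g_1^{t+1}=(1-\lambda\tau)\gamma g_1^t+\lambda(1-\tau)(x^t-\gamma g^t)$, so $\sup_t|\gamma g_1^t|\leq|\gamma g_1^0|+\frac1\tau\sup_t|x^t-\gamma g^t|$. Thus $\sup_t\|U^t\|$ is bounded by an affine function of $\sup_t|x^t|$, and $q_c\leq3K^3/\lambda$.\hfill$\square$

\section{Proofs of Corollary~\ref{cor1} and Theorem~\ref{th2}}

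\begin{proof}[Proof of Corollary~\ref{cor1}]
We start with the upper bounds. If $q^\star\geq2q-2$, then $T_q\leq2T$, by \eqref{eqms} and Proposition~\ref{prop1}. When $q-2\leq c\theta/2$, this condition holds for every $\gamma$ by Theorem~\ref{th1}(i), and we take $\gamma=\sqrt{s/(L\mu n)}$. For any $q\in(2,\bar q]$, by the second claim of Theorem~\ref{th1}(i), it holds for
\begin{equation*}
\gamma=\min\left\{\sqrt{\frac s{L\mu n}},\frac s{C'(q-2)L}\right\},
\end{equation*}
where $C'$ depends only on $\bar q$. This stepsize gives $T\leq n/s+2\sqrt{n\kappa/s}+C'(q-2)\kappa/s$.

For the lower bounds, we first show that $T_q\geq T/(4q)$ for every $\gamma$, using two problems on $\mathbb R$. If $f_i(x)=\frac\mu2x^2$ for all $i$, then $\E x^t=(1+\gamma\mu)^{-t}x^0$, so $\Lambda(q)\geq-q\gamma\mu$ when $x^0\neq0$. If $f_i(x)=\frac L2x^2$ for all $i$, then $\E[g_i^t-g^t]=(1-p\tau)^t(g_i^0-g^0)$, with $\tau=1/(1+\gamma L)$. By \eqref{eqvar}, the conditional variance of $x^{t+1}$ is then a fixed positive multiple of $\sum_i(g_i^t-g^t)^2$. So, when the $g_i^0$ are not all equal,
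\begin{equation*}
\Lambda(q)\geq\tfrac q2\Lambda(2)\geq q\log(1-p\tau)\geq-2qp\tau.
\end{equation*}
These two bounds give $T_q\geq T/(4q)$.

We always have $T\geq n/s+2\sqrt{n\kappa/s}$. Now let $q-2\geq2C\theta$, and let $\gamma$ be such that $T_q<\infty$. Then $q\leq q^\star$ by Proposition~\ref{prop1}. By Theorem~\ref{th1}(ii), either $\delta>c$ or $\delta\geq(q-2)/(2C)$. In both cases, \eqref{eqT} gives $T\geq\min\{c/\bar q,1/(2C)\}\,(q-2)\kappa/s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
The converse was proved in Section~\ref{secany}. For \eqref{eqrel}, let $S$ be the vector formed by $x^t-x^\star$ and the $g_i^t-\nabla f_i(x^\star)$, with the Euclidean norm for which $\|S\|^2=\Psi^t$. Let $S+H$ be the result of one unrelaxed step, so that $\Psi^{t+1}=\|S+\lambda H\|^2$. We have $\E_t\|S+H\|^2\leq\rho\|S\|^2$ and, by \eqref{eqsure}, $\|S+H\|\leq2\|S\|$.

On the segment from $S$ to $S+\lambda H$, the norm is therefore at most $(1+\lambda)\|S\|$. The Hessian of $\|\cdot\|^q$ has operator norm $q(q-1)\|\cdot\|^{q-2}$, so Taylor's formula yields
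\begin{equation*}
\|S+\lambda H\|^q\leq\|S\|^q+\frac{q\lambda}2\|S\|^{q-2}\Big(2\langle S,H\rangle+(q-1)\lambda(1+\lambda)^{q-2}\|H\|^2\Big).
\end{equation*}
Let $a\eqdef(q-2)\lambda$. The assumption on $\lambda$ means that $(q-1)\lambda\leq1-a$, so the coefficient of $\|H\|^2$ is at most $(1-a)e^a\leq1$. Hence,
\begin{equation*}
\|S+\lambda H\|^q\leq\|S\|^q+\frac{q\lambda}2\|S\|^{q-2}\big(\|S+H\|^2-\|S\|^2\big).
\end{equation*}
Taking the conditional expectation gives $\E_t[(\Psi^{t+1})^{q/2}]\leq\big(1-\frac{q\lambda}2(1-\rho)\big)(\Psi^t)^{q/2}$, and \eqref{eqrel} follows by induction.
\end{proof}

\end{document}
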